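\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Relaxed Peaceman-Rachford Splitting Method on a Fixed Problem: Which Sets of Relaxation Parameters Give Convergence?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A,B:\Re^n\rightrightarrows\Re^n$ be maximal $\beta$-strongly monotone operators, $\beta>0$, one of which is Lipschitz continuous. We study the set of relaxation parameters $\theta$ for which the relaxed Peaceman-Rachford splitting method, applied to this one pair, converges from every initial iterate. The set need not be an interval. We prove that a set of positive numbers arises in this way, for some $n$, if and only if it is bounded, is coanalytic, and contains $(0,2+\beta+\delta)$ for some $\delta>0$. When convergence is required to be uniform on bounded sets, the same characterization holds with ``$G_\delta$'' in place of ``coanalytic''. Near any $\theta>2+\beta$, every $G_\delta$ set already occurs for smooth operators on $\Re^2$. Near any $\theta>2+\beta+\min\{\beta,1/\beta\}$, it occurs for gradients of smooth strongly convex functions on $\Re^2$.
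\end{abstract}

\section{Introduction}

The subject of this paper is the monotone inclusion problem
\begin{equation}\label{MIP}
0\in(A+B)(u),
\end{equation}
with $A,B:\Re^n\rightrightarrows\Re^n$ maximal $\beta$-strongly monotone. The number $\beta>0$ is fixed throughout. We call $(A,B)$ a \emph{Lipschitz pair} if, in addition, $A$ or $B$ is single-valued and Lipschitz continuous on $\Re^n$. Problem (\ref{MIP}) then has exactly one solution $u^\ast$.

Write $J_A:=(I+A)^{-1}$. The relaxed Peaceman-Rachford (PR) splitting method with relaxation parameter $\theta>0$ is
\begin{equation}\label{PR}
x_{k+1}=T_\theta(x_k),\qquad T_\theta:=I-\theta S,\qquad S:=J_A-J_B\circ(2J_A-I).
\end{equation}
The map $S$ is Lipschitz continuous, and its zeros are the points $u^\ast+a$ with $a\in A(u^\ast)\cap(-B(u^\ast))$. For a Lipschitz pair it therefore has a unique zero $x^\ast$, and $J_A(x^\ast)=u^\ast$.

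The method goes back to \cite{Lions}, and its convergence for $\theta\in(0,2)$ to \cite{Eckstein}. For two $\beta$-strongly monotone operators, Dong and Fischer \cite{Dong} obtain the range $(0,2+\beta)$. Monteiro and Sim \cite{Monteiro} add the endpoint $2+\beta$, and show that convergence can fail when $\theta\ge2+\beta+\min\{\beta,1/\beta\}$. Linear rates for some $\theta>2$ under Lipschitz continuity are found in \cite{Dong,Giselsson,Sim}. Sim \cite{Sim} studies the interval between these two bounds, and states that the method converges there under an assumption on the coordinates of the iterates. That statement fails for $n\ge2$ (Remark \ref{rem:Sim}). The worst-case range is $(0,2+\beta]$, in agreement with the tightness result of Huang, Ryu and Yin \cite{Huang}.

These works seek parameters that are safe for a whole class of problems. The first numerical experiment in \cite[Section 6]{Sim} instead fixes one problem and increases $\theta$ until convergence is lost. This suggests that each problem has a threshold of its own, and leads to our question. Let
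\begin{align*}
\Theta(A,B)&:=\{\theta>0\ ;\ T_\theta^k(x_0)\to x^\ast\text{ for every }x_0\in\Re^n\},\\
\Theta_u(A,B)&:=\{\theta>0\ ;\ T_\theta^k\to x^\ast\text{ uniformly on bounded sets}\}.
\end{align*}
\emph{Are these sets intervals? If not, what can they be?} There are reasons to expect intervals. For $\theta'<\theta$, the map $T_{\theta'}$ is an average of $T_\theta$ and $I$. For affine operators, $\Theta(A,B)$ is the interval on which $|1-\theta s|<1$ for all eigenvalues $s$ of the linear part of $S$. It is also an interval when $n=1$ (Proposition \ref{prop:1D}).

We answer the question completely. A set $E\subseteq(0,\infty)$ equals $\Theta(A,B)$ for a Lipschitz pair on some $\Re^n$ if and only if
\begin{equation}\label{cond}
E\text{ is bounded and contains }(0,2+\beta+\delta)\text{ for some }\delta>0,
\end{equation}
and $E$ is coanalytic (Theorem \ref{thm:main}). The sets $\Theta_u(A,B)$ are exactly the $G_\delta$ sets that satisfy (\ref{cond}) (Theorem \ref{thm:uniform}). Thus convergence from every initial iterate at one parameter, however large, certifies no other parameter above $2+\beta$. Also, $\Theta(A,B)$ need not be a Borel set.

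We know of no earlier description of these sets for a splitting method. The closest work that we know concerns gradient descent with large steps, which can cycle below the local stability threshold \cite{Meng} and can have a fractal convergence boundary \cite{Liang}. Our constructions borrow several ideas. We model monotone operators by complex numbers, as in \cite{Huang}. We couple a stable but strongly non-normal linear map to a weak nonlinear feedback, a mechanism familiar from \cite{Trefethen}. Equilibria that attract without being stable go back at least to Vinograd \cite{Vinograd}, and cycles on roots of unity are used for another method in \cite{Goujaud}. The main difficulty here is that a single pair must fail at the prescribed parameters while \emph{all} of its sequences converge at the remaining ones, including much larger ones.

Section \ref{sec:tech} collects technical results, and Section \ref{sec:prelim} gives a criterion for a map $S$ to come from a Lipschitz pair. The sets $\Theta$ and $\Theta_u$ are characterized in Sections \ref{sec:conv} and \ref{sec:unif} respectively. Section \ref{sec:plane} treats $n=2$ and convex minimization.

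\subsection{Conventions and Notations}

We identify $\C$ with $\Re^2$, and use Euclidean norms on all products. The $i^{th}$ component of a vector $z$ is $z^{(i)}$. We write $a_+:=\max\{a,0\}$, and $\Lip f$ for the least Lipschitz constant of $f$. The constant $C$ may change from line to line.

For $\xi\in\C\setminus\{0\}$ let $\sgn\xi:=\xi/|\xi|$, and let $\sgn0:=0$. If $f$ is complex-valued and $0\le p\le|f|$, then $\Lip(p\sgn f)\le\Lip p+2\Lip f$. We also use the identity
\begin{equation}\label{chord}
|1-t+t\zeta|^2=1+t(t-1)|1-\zeta|^2\qquad(t\in\Re,\ |\zeta|=1).
\end{equation}

A subset of $\Re$ is \emph{analytic} if it is empty or a continuous image of $\N^{\N}$. Equivalently, it is the projection of a Borel subset of some $\Re\times\Re^n$. A set is \emph{coanalytic} if its complement is analytic. All Borel sets are coanalytic, and every nondegenerate interval contains a coanalytic set that is not Borel \cite[Section 14]{Kechris}.

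\section{Technical Results}\label{sec:tech}

Let $h:=1/(2(1+\beta))$. For $b\in\C\setminus\{1\}$ with $\re b\ge\beta$, let $j:=1/(1+b)$, and let $D_b$ be the open disc with center $c_b:=j+(1-2j)h$ and radius $r_b:=|1-2j|h$.

\begin{proposition}\label{prop:disc}
Let $2+\beta<\theta_1\le\theta_2$. There exist $b$ as above, $\sigma\in\C\setminus\Re$ and $\kappa>0$ such that
\[
|\sigma-c_b|+\kappa<r_b,\qquad|1-\theta_2\sigma|<1,\qquad|1-\theta_1\sigma|+\theta_1\kappa>1.
\]
\end{proposition}
\begin{proof}
Take $b=\beta+\mathrm{i}t$, $t>0$. Then $|j-h|=h$, so $p:=j+(1-2j)j=2b/(1+b)^2$ lies on the boundary of $D_b$. We have
\begin{equation}\label{modulus}
|1-\theta p|^2=1+\theta|p|^2\left(\theta-2\re\frac1p\right)=1+\theta|p|^2\left(\theta-2-\beta-\frac{\beta}{\beta^2+t^2}\right).
\end{equation}
Let $\sigma:=p+(c_b-p)/\theta_2$, which tends to $h/\theta_2$ as $t\to\infty$. Fix $t$ so large that $|1-\theta_1p|>1$ and $|1-\theta_2\sigma|<1$. Now $|\sigma-c_b|+|\sigma-p|=r_b$ and $|1-\theta_1\sigma|+\theta_1|\sigma-p|>1$. Hence the three inequalities hold for $\kappa$ slightly below $|\sigma-p|$. As they are strict, $\sigma$ can be moved off the real axis if necessary.
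\end{proof}

\begin{proposition}\label{prop:root}
If $\theta_0>2+\beta$, then $(1-\zeta)/\theta_0\in D_b$ for some $b$ and some nonreal root of unity $\zeta$. If $\theta_0>2+\beta+\min\{\beta,1/\beta\}$, then $2/\theta_0\in D_b$ for some real $b$.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:disc} with $\theta_1=\theta_2=\theta_0$, some $D_b$ has points on both sides of the circle $|1-\theta_0s|=1$. It therefore contains an arc of this circle, which gives the first claim.

For real $b$, $D_b\cap\Re$ is the open interval with endpoints $j$ and $j+2h(1-2j)$. These tend to $0$ and $2/(2+2\beta)$ as $b\to\infty$, which settles the case $\beta\le1$. If $\beta>1$, these nonempty intervals vary continuously with $b\in[\beta,\infty)$, so their union is an interval. Its closure contains $0$ and the endpoint $2/(2+\beta+1/\beta)$ obtained at $b=\beta$.
\end{proof}

The next result uses a decaying linear recursion to produce a signal that can be nonzero infinitely often exactly when $\theta$ lies in a given analytic set.

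\begin{proposition}\label{prop:code}
Let $\theta_2>2$, let $\Sigma\subseteq[2,\theta_2]$ be analytic, and let $0<\epsilon<1/(3\theta_2)$. Put $\gamma:=1-3\epsilon\theta_2$ and $L_\theta:=I-\theta\epsilon\diag(1,2,1)$. There is a function $\phi:\Re^3\to[0,1]$ with $\phi(0)=0$ and $\Lip\phi\le1$ such that:
\begin{itemize}
\item[(i)] If $\theta\in[2,\theta_2]\setminus\Sigma$ and $y\in\Re^3$, then $\phi(L_\theta^ky)=0$ for all large $k$.
\item[(ii)] Let $\theta\in\Sigma$, and let $K$ be any real function on the finite increasing sequences of positive integers, including the empty one. There exist $y\in\Re^3$ and $0<k_1<k_2<\cdots$, with $k_p\ge K(k_1,\dots,k_{p-1})$ for all $p$, such that $\phi(L_\theta^ky)$ equals $\gamma^k$ for $k\in\{k_1,k_2,\dots\}$ and equals $0$ for all other $k$.
\end{itemize}
\end{proposition}
\begin{proof}
If $\Sigma=\emptyset$, take $\phi=0$. Otherwise, $\Sigma$ is the range of a continuous function $F$ on $(\N\times\N)^{\N}$ that depends only on the first entry of each pair. We write $\tau\prec\alpha$ if the nonempty finite sequence $\tau$ of pairs is an initial segment of $\alpha\in(\N\times\N)^{\N}$.

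Choose nonempty open intervals $I_\tau\subseteq(0,1)$ so that distinct sequences of the same length have disjoint intervals, and so that $I_{\tau'}$ lies in the closed middle third of $I_\tau$ whenever $\tau'$ properly extends $\tau$. If two of these intervals meet, then one of the sequences extends the other. Let $\xi(\alpha)$ be the point common to all $I_\tau$ with $\tau\prec\alpha$, and let $y(\alpha):=(1,1,\xi(\alpha))$.

Put $v=(v_1,v_2)$, where $v_i(\theta):=-\log(1-i\epsilon\theta)$. Since $v(0)=0$ and $v_2'/v_1'$ is strictly increasing, the slope $v_2/v_1$ has positive derivative on $[2,\theta_2]$. Hence $tv(\theta)\mapsto t$ is a well-defined, positively homogeneous function on a convex sector, and is $C^1$ away from the apex. So there is $C_0$ with
\begin{equation}\label{time}
|t-t'|\le C_0\|tv(\theta)-t'v(\theta')\|\qquad(t,t'\ge0,\ \theta,\theta'\in[2,\theta_2]).
\end{equation}
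Choose distinct positive integers $k_\tau$ so large that $\eta_\tau:=(\gamma/(1-2\epsilon\theta_2))^{k_\tau}$ satisfies $4\eta_\tau<\min\{|I_\tau|/3,1/C_0\}$. Define
\[
Y_\tau:=\{L_{F(\alpha)}^{k_\tau}y(\alpha)\ ;\ \alpha\succ\tau\},\qquad
\phi_\tau(y):=(\gamma^{k_\tau}-\dist(y,Y_\tau))_+,\qquad\phi:=\sup_\tau\phi_\tau.
\]
Then $\Lip\phi\le1$. The first two components of each point of $Y_\tau$ are at least $\gamma^{k_\tau}/\eta_\tau$. Therefore each $\phi_\tau$ vanishes near $0$, and $\phi(0)=0$. For the same reason, if $\phi_\tau(L_\theta^ky)>0$, then $y^{(1)},y^{(2)}>0$ and, for some $\alpha\succ\tau$,
\begin{equation}\label{read}
\left|\frac{y^{(3)}}{y^{(1)}}-\xi(\alpha)\right|\le4\eta_\tau,\qquad
\left\|kv(\theta)-k_\tau v(F(\alpha))-(\log y^{(1)},\log y^{(2)})\right\|\le4\eta_\tau.
\end{equation}
In particular, $y^{(3)}/y^{(1)}\in I_\tau$.

(i) Suppose that $\theta\in[2,\theta_2]$ and $\phi(L_\theta^ky)>0$ for infinitely many $k$. As $L_\theta^ky\to0$, infinitely many different $\tau$ occur in (\ref{read}). Their intervals have a common point, so they are initial segments of a single $\bar\alpha$. Along them, $k_\tau\to\infty$ and $\alpha\to\bar\alpha$. Dividing the second inequality in (\ref{read}) by $k_\tau$, we find that $v(\theta)$ and $v(F(\bar\alpha))$ have the same slope. Hence $\theta=F(\bar\alpha)\in\Sigma$.

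(ii) Let $\theta=F(\bar\alpha)$, and let $k_p:=k_\tau$ for the initial segment $\tau$ of $\bar\alpha$ of length $p$. The second entries of the pairs in $\bar\alpha$ are free, and the $k_\tau$ are distinct. We can therefore choose these entries one after another so that $k_p$ exceeds both $k_{p-1}$ and $K(k_1,\dots,k_{p-1})$. Take $y=y(\bar\alpha)$. If $\phi_\tau(L_\theta^ky)>0$, then $\xi(\bar\alpha)\in I_\tau$, so $\tau\prec\bar\alpha$. Moreover, (\ref{time}) and (\ref{read}) give $|k-k_\tau|<1$. Conversely, if $\tau\prec\bar\alpha$ and $k=k_\tau$, then $L_\theta^ky\in Y_\tau$.
\end{proof}

\section{Preliminaries to the Constructions}\label{sec:prelim}

We shall design the map $S$ and recover $A$ and $B$ from it. Let $X$ be a finite product of copies of $\Re$ and $\C$. Call $S:X\to X$ \emph{admissible} if $S(0)=0$ and
\begin{equation}\label{adm}
\Lip\left((I-2J_B)^{-1}(S-J_B)-hI\right)<h
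\end{equation}
for some linear map $B=\diag(b_i)$ with $\re b_i\ge\beta$ and $b_i\ne1$, where $b_i$ is real on the real factors.

\begin{lemma}\label{lem:adm}
Every admissible map is the map $S$ in (\ref{PR}) for a Lipschitz pair with $A$ Lipschitz continuous and $B$ linear. For this pair, $x^\ast=u^\ast=0$ and $J_A$ has a Lipschitz continuous inverse.
\end{lemma}
\begin{proof}
Let $J:=(I-2J_B)^{-1}(S-J_B)$. By (\ref{adm}) and the contraction principle, $J$ is a bijection with a Lipschitz continuous inverse. Squaring $\|J(x)-J(x')-h(x-x')\|\le h\|x-x'\|$ gives
\[
\langle J(x)-J(x'),x-x'\rangle\ge(1+\beta)\|J(x)-J(x')\|^2.
\]
Thus $A:=J^{-1}-I$ is Lipschitz continuous and $\beta$-strongly monotone, hence maximal. Finally, $J_A-J_B(2J_A-I)=(I-2J_B)J+J_B=S$.
\end{proof}

We write $\Theta(S)$ and $\Theta_u(S)$ for the two sets attached to this pair. The following facts are immediate from the definitions.
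\begin{itemize}
\item A product $S_1\times S_2$ of admissible maps is admissible, with $\Theta(S_1\times S_2)=\Theta(S_1)\cap\Theta(S_2)$. The same holds for $\Theta_u$.
\item Admissibility is preserved on adding a map that vanishes at $0$ and has a small enough Lipschitz constant.
\item Multiplication by $s\in D_b$ is admissible on $\C$.
\item Multiplication by $s\in(0,h/2]$ is admissible on $\Re$. Indeed, with $J_B=s/2$, the left-hand side of (\ref{adm}) is at most $h-s/2$.
\end{itemize}

\begin{lemma}\label{lem:end}
For each $\theta_2>2+\beta$ there is an admissible map $S$ on $\C$ with $\Theta(S)=\Theta_u(S)=(0,\theta_2]$.
\end{lemma}
\begin{proof}
Take the nonreal $\zeta$ of Proposition \ref{prop:root} for $\theta_0=\theta_2$. For small $\eta\in(0,1)$, the map
\[
S(x):=\frac{1-\zeta}{\theta_2}\,\pi(x)\,x,\qquad\pi(x):=1-\frac{\eta|x|}{1+|x|},
\]
is admissible. We have $T_\theta(x)=(1-t+t\zeta)x$ with $t=\theta\pi(x)/\theta_2$. If $\theta\le\theta_2$, then by (\ref{chord}) this factor has modulus less than $1$, uniformly on compact subsets of $\C\setminus\{0\}$. So $\theta\in\Theta_u(S)$. If $\theta>\theta_2$, the factor never vanishes and has modulus greater than $1$ near $0$. So no sequence with $x_0\ne0$ tends to $0$.
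\end{proof}

Our two main constructions have a common form. Given $2+\beta<\theta_1\le\theta_2$, fix $b,\sigma,\kappa$ from Proposition \ref{prop:disc}, and put $\lambda_\theta:=1-\theta\sigma$. As $\sigma$ is not real and $\theta\mapsto|\lambda_\theta|$ is convex,
\begin{equation}\label{lambda}
0<|\lambda_\theta|<1\ \text{ on }[2,\theta_2],\qquad|\lambda_\theta|+\theta\kappa>1\ \text{ on }[\theta_1,\theta_2].
\end{equation}
Let $N\ge3$ and $0<s\le h/2$, and let $w:\C^N\times\Re\to\C$ and $g:\C^N\to\Re$ vanish at the origin. On $\C^N\times\Re$ define
\begin{equation}\label{chain}
S(z,m):=\left(\sigma z-\kappa\big(z^{(2)},\dots,z^{(N)},w(z,m)\big),\ sm-g(z)\right).
\end{equation}
With $w_k:=w(z_k,m_k)$, the method (\ref{PR}) becomes
\begin{align}
z_{k+1}&=\lambda_\theta z_k+\theta\kappa\big(z_k^{(2)},\dots,z_k^{(N)},w_k\big),\label{zrec}\\
m_{k+1}&=(1-\theta s)m_k+\theta g(z_k).\label{mrec}
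\end{align}
By (\ref{lambda}), for $\theta\in[\theta_1,\theta_2]$ the linear chain in (\ref{zrec}) is stable, yet can amplify its input $w_k$ by a factor exponential in $N$. This is why a feedback with a very small Lipschitz constant can decide convergence.

\begin{lemma}\label{lem:chain}
There is $c_0>0$, independent of $N$ and $s$, such that (\ref{chain}) is admissible whenever $\Lip w+\Lip g\le c_0s$.
\end{lemma}
\begin{proof}
Let $B$ act as $b$ on $\C^N$, and let $J_B=s/2$ on $\Re$. For $w=g=0$, the left-hand side of (\ref{adm}) is at most $\max\{h(|\sigma-c_b|+\kappa)/r_b,\ h-s/2\}$. This is at most $h-cs$ for a constant $c>0$. The claim follows because $\|(I-2J_B)^{-1}\|\le\max\{h/r_b,2\}$.
\end{proof}

\section{Convergence from Every Initial Iterate}\label{sec:conv}

The first two lemmas show that (\ref{cond}) is necessary. The first is a variant of known linear convergence estimates; compare \cite[Section 5]{Sim}.

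\begin{lemma}\label{lem:initial}
For every Lipschitz pair there is $\delta>0$ with $(0,2+\beta+\delta)\subseteq\Theta_u(A,B)$.
\end{lemma}
\begin{proof}
Given $x$, let $d:=x-x^\ast$, $u:=J_A(x)-u^\ast$ and $v:=J_B(2J_A(x)-x)-u^\ast$. Then $S(x)=u-v$ and $\|u\|,\|v\|\le\|d\|$. By strong monotonicity,
\[
p:=\langle d,u\rangle-(1+\beta)\|u\|^2\ge0,\qquad p':=\langle2u-d,v\rangle-(1+\beta)\|v\|^2\ge0.
\]
Put $\Delta:=2(p+p')+\beta\|u+v\|^2$. Direct expansion gives
\begin{align}
\|T_\theta(x)-x^\ast\|^2&=\|d\|^2-\theta\left[\Delta+(2+\beta-\theta)\|u-v\|^2\right],\label{fejer}\\
\|u\|^2+\|v\|^2&=p-p'+\langle u+v,\ u+v-d+(1+\beta)(u-v)\rangle\le\Delta+C\|d\|\sqrt\Delta.\nonumber
\end{align}
Lipschitz continuity of $A$ gives $\|d-u\|\le C\|u\|$, and that of $B$ gives $\|2u-d-v\|\le C\|v\|$. In either case $\|d\|^2\le C(\Delta+\|d\|\sqrt\Delta)$. Hence $\Delta\ge c\|d\|^2$, with $c>0$ independent of $x$. For $\theta<2+\beta+c/8$, the bracket in (\ref{fejer}) is then at least $c\|d\|^2/2$.
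\end{proof}

\begin{lemma}\label{lem:bounded}
For every Lipschitz pair, $\Theta(A,B)$ is bounded.
\end{lemma}
\begin{proof}
Translate so that $x^\ast=0$, and let $\theta>2/\min_{\|x\|=1}\|S(x)\|$. Then $\|x\|=1$ implies $\|T_\theta(x)\|>1$. Suppose that $\theta\in\Theta(A,B)$. Then $\Re^n$ is the disjoint union of the sets
\[
W_0:=\{x\ ;\ \|T_\theta^k(x)\|\le1\text{ for all }k\ge0\},\qquad
W_l:=\{x\ ;\ \|T_\theta^{l-1}(x)\|>1,\ T_\theta^l(x)\in W_0\},\quad l\ge1.
\]
By the choice of $\theta$, replacing ``$>1$'' by ``$\ge1$'' does not change $W_l$. So all these sets are closed. A segment from $0$ to a point of norm $2$ meets at least two of them. This contradicts Sierpi\'nski's theorem \cite{Sierpinski} that a compact interval has no partition into countably many closed sets of which at least two are nonempty.
\end{proof}

For the converse, we first build a map whose sequences all converge, although arbitrarily small initial iterates lead to large excursions.

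\begin{lemma}\label{lem:excite}
Let $2+\beta<\theta_1\le\theta_2$. There exist an admissible map $S$ on some $X=\C^N\times\Re$, a vector $e\in X$, and numbers $\nu\in(0,1)$ and $P\ge1$ such that:
\begin{itemize}
\item[(i)] For each $\theta\in[2,\theta_2]$ and each $x\in X$, we have $\|T_\theta^k(x)\|=O(\nu^k)$.
\item[(ii)] If $\theta\in[\theta_1,\theta_2]$, $0<a\le1/2$ and $\|x-ae\|\le a^P$, then $\|T_\theta^k(x)\|\ge1/2$ for some $k$.
\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{lambda}), there is $q\in\C$ with $|q|<1$ and $\mu:=|\lambda_{\theta_1}+\theta_1\kappa q|>1$. Let $\Gamma:=\theta_2/(\mu-1)$, and define the Lipschitz function
\[
\psi(\xi,M):=\big(\min\{|\xi|,\ 2-|\xi|,\ 2|\xi|-|M|/\Gamma\}\big)_+\sgn\xi.
\]
In (\ref{chain}) take
\[
s:=N^{-2},\qquad g(z):=s^2|z^{(1)}|,\qquad w(z,m):=q^N\psi(z^{(1)},m/s^2).
\]
Then $\Lip w+\Lip g=O(N^4|q|^N+N^{-4})$, so $S$ is admissible for large $N$ by Lemma \ref{lem:chain}. With $M_k:=m_k/s^2$, (\ref{mrec}) reads
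\begin{equation}\label{Mrec}
M_{k+1}=(1-\theta s)M_k+\theta|z_k^{(1)}|.
\end{equation}

(i) Choose $\omega>1$ and $\ell\in(0,1)$, independent of $N$, with $|\lambda_\theta|+\theta\kappa/\omega\le\ell^2$ on $[2,\theta_2]$. Take $N$ so large that $1-\theta_2s\ge\ell$. For $Z_k:=\sum_{i=1}^N\omega^{i-1}|z_k^{(i)}|$, (\ref{zrec}) gives
\begin{equation}\label{Zrec}
Z_{k+1}\le\ell^2Z_k+\theta\kappa\omega^N|w_k|,\qquad\text{where }|w_k|\le|z_k^{(1)}|.
\end{equation}
We show that $Z_k$ and $M_k$ are $O((1-\theta s)^k)$, which gives (i) with $\nu=1-2s$.

If $M_k\le0$ for all $k$, then (\ref{Mrec}) gives $|M_{k+1}|\le(1-\theta s)|M_k|$ and $\theta|z_k^{(1)}|\le|M_k|$. The claim follows from (\ref{Zrec}), since $\ell^2<1-\theta s$.

Otherwise $M_k>0$ from some index on, and we consider only such $k$. Call $k$ \emph{active} if $w_k\ne0$. At an active index,
\begin{equation}\label{active}
M_k<2\Gamma|z_k^{(1)}|<4\Gamma.
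\end{equation}
Let $R_k:=Z_k/M_k$. By (\ref{Mrec}) and (\ref{Zrec}), we always have $R_{k+1}\le\ell R_k+\kappa\omega^N$, and $R_{k+1}\le\ell R_k$ if $k$ is not active. Hence $R_k\le2\kappa\omega^N/(1-\ell)$ for all large $k$. On the other hand, $R_k>1/(2\Gamma)$ at active indices, by (\ref{active}). Therefore two consecutive large active indices $k<k'$ satisfy $k'-k\le CN$, where $C$ does not depend on $N$, $\theta$ or $x$. By (\ref{Mrec}), (\ref{active}) and $\theta\ge2$,
\[
M_{k'}\ge\left(1+\frac1\Gamma\right)\left(1-\frac{\theta_2}{N^2}\right)^{CN}M_k\ge\left(1+\frac1{2\Gamma}\right)M_k,
\]
provided $N$ is large enough. We now fix such an $N$. Since $M_k<4\Gamma$ at active indices, there are only finitely many of them. Then (\ref{Zrec}) gives $Z_k=O(\ell^{2k})$, and the claim follows from (\ref{Mrec}).

(ii) Let $e:=((1,q,\dots,q^{N-1}),0)$ and $\mu_\theta:=\lambda_\theta+\theta\kappa q$. By convexity in $\theta$, $|\mu_\theta|\ge\mu$ for $\theta\ge\theta_1$. Note that $\psi(\xi,M)=\xi$ when $|\xi|\le1$ and $|M|\le\Gamma|\xi|$. Start the method at $ae$. By induction, up to and including the first $k$ with $|z_k^{(1)}|>1$,
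\[
z_k=a\mu_\theta^k(1,q,\dots,q^{N-1}),\qquad0\le M_k\le\theta a\sum_{i<k}|\mu_\theta|^i\le\Gamma|z_k^{(1)}|.
\]
So $\|T_\theta^k(ae)\|>1$ for some $k\le1+\log(1/a)/\log\mu$. With $L:=1+\theta_2\Lip S$, we have
\[
\|T_\theta^k(x)-T_\theta^k(ae)\|\le L^ka^P\le La^{P-\log L/\log\mu}.
\]
For large $P$, this is at most $1/2$ for all $a\le1/2$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:main}
A set $E\subseteq(0,\infty)$ equals $\Theta(A,B)$ for a Lipschitz pair on some $\Re^n$ if and only if it is coanalytic and satisfies (\ref{cond}). The pair can be chosen with $A$ Lipschitz continuous and $B$ linear.
\end{theorem}
\begin{proof}
The set of $(\theta,x_0)$ with $T_\theta^k(x_0)\not\to x^\ast$ is Borel, and its projection is the complement of $\Theta(A,B)$ in $(0,\infty)$. Together with Lemmas \ref{lem:initial} and \ref{lem:bounded}, this proves necessity.

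Conversely, let $\theta_2:=\sup E$, and choose $\theta_1\in(2+\beta,\theta_2)$ with $(0,\theta_1]\subseteq E$. The set $\Sigma:=[\theta_1,\theta_2]\setminus E$ is analytic. Take $S,T_\theta,e,\nu,P$ from Lemma \ref{lem:excite}. Choose $\epsilon\in(0,h/4]$ so small that $\gamma=1-3\epsilon\theta_2>\nu^{1/P}$, and take $\phi$ from Proposition \ref{prop:code}. For small $\eta\in(0,1/(2\theta_2)]$, the map
\[
\hat S(x,y):=\big(S(x)-\eta\phi(y)e,\ \epsilon\diag(1,2,1)y\big)
\]
on $X\times\Re^3$ is admissible. Its iterates satisfy
\[
y_k=L_\theta^ky_0,\qquad x_{k+1}=T_\theta(x_k)+\theta\eta\phi(y_k)e.
\]
We show that $\Theta(\hat S)\cap(0,\theta_2]=E$. The product of $\hat S$ with the map of Lemma \ref{lem:end} then gives the required pair, by Lemma \ref{lem:adm}.

Parameters $\theta<2$ are covered by Lemma \ref{lem:initial}. If $\theta\in[2,\theta_2]\setminus\Sigma$, then $y_k\to0$ and $\phi(y_k)=0$ for large $k$. So $x_k\to0$ by Lemma \ref{lem:excite}(i).

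Let $\theta\in\Sigma$, and put $a_k:=\theta\eta\gamma^k\le1/2$. For a finite increasing sequence $\mathbf k$ of positive integers, define $x^{\mathbf k}_0:=0$ and
\[
x^{\mathbf k}_{k+1}:=\begin{cases}T_\theta(x^{\mathbf k}_k)+a_ke&\text{if $k$ occurs in }\mathbf k,\\ T_\theta(x^{\mathbf k}_k)&\text{otherwise.}\end{cases}
\]
By Lemma \ref{lem:excite}(i) and $\nu<\gamma^P$, there is $K(\mathbf k)$ such that
\begin{equation}\label{wait}
\|x^{\mathbf k}_k\|<1/2\quad\text{and}\quad\|T_\theta(x^{\mathbf k}_k)\|\le a_k^P\qquad\text{for all }k\ge K(\mathbf k).
\end{equation}
Proposition \ref{prop:code}(ii) with this $K$ gives $y$ and $k_1<k_2<\cdots$. Start the method at $(0,y)$, and write $\mathbf k_p:=(k_1,\dots,k_p)$. Then $x_k=x_k^{\mathbf k_p}$ for $k\le k_{p+1}$. By (\ref{wait}) for $\mathbf k_{p-1}$, we have $\|x_{k_p+1}-a_{k_p}e\|\le a_{k_p}^P$. Lemma \ref{lem:excite}(ii) now gives $k>k_p$ with $\|x_k^{\mathbf k_p}\|\ge1/2$. By (\ref{wait}) for $\mathbf k_p$, this $k$ is less than $k_{p+1}$, so $\|x_k\|\ge1/2$. This holds for every $p$, and hence $\theta\notin\Theta(\hat S)$.
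\end{proof}

\begin{corollary}
Let $2+\beta<\theta_1<\theta_2$. Each of the sets $(0,\theta_2]\setminus\{\theta_1\}$ and $(0,\theta_1)\cup\{\theta_2\}$ equals $\Theta(A,B)$ for some Lipschitz pair. There is also a Lipschitz pair for which $\Theta(A,B)\cap[\theta_1,\theta_2]$ is not Borel.
\end{corollary}

In all our examples $J_A$ is a homeomorphism. So whenever $x_k\not\to x^\ast$, the approximate solutions $J_A(x_k)$ also fail to converge to $u^\ast$.

\begin{remark}\label{rem:Sim}
Corollary 4.7 of \cite{Sim} asserts convergence for $\theta\in(2+\beta,2+\beta+\min\{\beta,1/\beta\})$ when $A$ or $B$ is single-valued and, for large $k$, no coordinate of $x_k$ equals that of $x^\ast$. Given such a $\theta$, choose $t>0$ with $\theta=2+\beta+\beta/(\beta^2+t^2)$, and let $A=B$ be multiplication by $\beta+\mathrm{i}t$ on $\C$. By (\ref{modulus}), $T_\theta$ is a nontrivial rotation about $x^\ast=0$. If $x_0$ avoids countably many lines, no coordinate of any $x_k$ vanishes, and yet $\{x_k\}$ does not converge. So that corollary, and Theorem 4.6 of \cite{Sim} on which it rests, do not hold as stated. We use neither.
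\end{remark}

\section{Results on Uniform Convergence}\label{sec:unif}

The preceding construction makes $x^\ast$ unstable even at some parameters where all sequences converge. We now show that requiring uniform convergence removes only the sets that are not $G_\delta$. This needs a different feedback, which reads the value of $\theta$ from the current iterate.

Let $2+\beta<\theta_1\le\theta_2$, and let $\Sigma=\bigcup_{l\ge1}\Sigma_l$ with each $\Sigma_l\subseteq[\theta_1,\theta_2]$ compact. For $\tau\in[2,\theta_2]$ put
\[
\zeta_\tau:=\sgn\lambda_\tau\notin\Re,\qquad q_\tau:=\frac{\zeta_\tau-\lambda_\tau}{\tau\kappa},\qquad\text{so that}\quad\tau\kappa|q_\tau|=1-|\lambda_\tau|>0.
\]
The function $\tau\mapsto q_\tau$ is smooth, and $\rho:=\max_{\tau\in[\theta_1,\theta_2]}|q_\tau|<1$ by (\ref{lambda}). Choose $Q\ge2$ such that
\begin{equation}\label{Q}
2/Q\le|1-t+t\zeta_\tau|\le Q/2\qquad(0\le t\le\theta_2/\theta_1,\ \theta_1\le\tau\le\theta_2).
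\end{equation}
Define the closed set
\[
Y:=\{0\}\cup\{\xi(1,q_\tau,q_\tau^2)\ ;\ |\xi|=Q^l,\ \tau\in\Sigma_l,\ l\ge1\}\subseteq\C^3,
\]
and let $d(z):=\dist((z^{(1)},z^{(2)},z^{(3)}),Y)$.

\begin{lemma}\label{lem:read}
Let $\theta\in[2,\theta_2]$, and let $\{z_k\}$ satisfy (\ref{zrec}) with arbitrary $w_k$. Let $\xi_k(1,q_{\tau_k},q_{\tau_k}^2)$ be a point of $Y$ attaining $d(z_k)$, written as in the definition of $Y$, with $\tau_k:=\theta_1$ if $\xi_k=0$. Put $\bar d_k:=d(z_k)+d(z_{k-1})$. Then for $k\ge1$,
\[
|\xi_k|\,|\theta-\tau_{k-1}|\le C\bar d_k,\qquad|\xi_k|\,|q_{\tau_k}-q_\theta|\le C\bar d_k.
\]
Furthermore, $|\xi_k|\le C\bar d_k$ whenever $|\xi_k|\ne|\xi_{k-1}|$. Here $C$ depends only on $\sigma,\kappa,\theta_1,\theta_2$.
\end{lemma}
\begin{proof}
Let $t:=\theta/\tau_{k-1}$ and $\mu:=\lambda_\theta+\theta\kappa q_{\tau_{k-1}}=1-t+t\zeta_{\tau_{k-1}}$. The first two components of (\ref{zrec}) give
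\[
|\xi_k-\mu\xi_{k-1}|\le C\bar d_k,\qquad|\xi_kq_{\tau_k}-\mu\xi_{k-1}q_{\tau_{k-1}}|\le C\bar d_k.
\]
Hence $|\xi_k|\,|q_{\tau_k}-q_{\tau_{k-1}}|\le C\bar d_k$.

If $|\xi_k|\ne|\xi_{k-1}|$, one of these numbers is at least $Q$ times the other. Then (\ref{Q}) gives $|\xi_k-\mu\xi_{k-1}|\ge|\xi_k|/2$, so $|\xi_k|\le C\bar d_k$. If $|\xi_k|=|\xi_{k-1}|$, then $|\xi_k|\,\big|1-|\mu|\big|\le C\bar d_k$, while (\ref{chord}) gives $|\theta-\tau_{k-1}|\le C\big|1-|\mu|\big|$. The first inequality of the lemma thus holds in both cases. The second follows because $\tau\mapsto q_\tau$ is Lipschitz continuous.
\end{proof}

\begin{lemma}\label{lem:tune}
There is an admissible map $S$ with $\Theta(S)\cap(0,\theta_2]=\Theta_u(S)\cap(0,\theta_2]=(0,\theta_2]\setminus\Sigma$.
\end{lemma}
\begin{proof}
Let $\epsilon_N:=3N\rho^{N-1}$. The function $\xi(1,q_\tau,q_\tau^2)\mapsto\xi q_\tau^N$ on $Y$ is $\epsilon_N$-Lipschitz, because for $|q|,|q'|\le\rho$,
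\[
|\xi q^N-\xi'q'^N|\le\rho^N|\xi-\xi'|+N\rho^{N-1}|\xi'||q-q'|,\qquad|\xi'||q-q'|\le|\xi q-\xi'q'|+|\xi-\xi'|.
\]
By Kirszbraun's theorem \cite{Kirszbraun}, it extends to $\C^3$ with the same Lipschitz constant. Let $f(z)$ be this extension evaluated at $(z^{(1)},z^{(2)},z^{(3)})$. In (\ref{chain}) take $s:=\min\{h/2,1/\theta_2\}$ and
\[
g:=\frac{c_0s}{2}\,d,\qquad w(z,m):=\big(|f(z)|-H\epsilon_N(d(z)+|m|)\big)_+\sgn f(z).
\]
The constant $H$ will be chosen independently of $N$. Since $\epsilon_N\to0$, Lemma \ref{lem:chain} then shows that $S$ is admissible for large $N$.

If $\theta\in\Sigma_l$, then $z_k=Q^l\zeta_\theta^k(1,q_\theta,\dots,q_\theta^{N-1})$ and $m_k=0$ satisfy (\ref{zrec}) and (\ref{mrec}). Hence $\Sigma\cap\Theta(S)=\emptyset$.

Now take any $\theta\in[2,\theta_2]$ and any initial iterate. Put $D_k:=d(z_k)+|m_k|$ and $e_k:=(1-2s)^k|m_0|$. Solving (\ref{mrec}) and using $g\ge0$, we get $c_0s\,d(z_{k-1})\le|m_k|+e_k$. So $\bar d_k\le C(D_k+e_k)$. With $r:=\min\{|q_\theta|,\rho\}$, we also have
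\[
|q_{\tau_k}|^N\le r^N+N\rho^{N-1}|q_{\tau_k}-q_\theta|,\qquad|\xi_k|r^N\le|q_\theta|^N|z_k^{(1)}|+\rho^Nd(z_k).
\]
Therefore, by Lemma \ref{lem:read}, for $k\ge1$,
\[
|f(z_k)|\le|\xi_k||q_{\tau_k}|^N+\epsilon_Nd(z_k)\le|q_\theta|^N|z_k^{(1)}|+C_1\epsilon_N(D_k+e_k),
\]
where $C_1$ does not depend on $N$, $H$, $\theta$ or the initial iterate. Set $H:=C_1+1$, and then fix $N$ large. We obtain
\begin{equation}\label{wbound}
|w_k|\le\big(|q_\theta|^N|z_k^{(1)}|-\epsilon_ND_k\big)_++C_1\epsilon_Ne_k\qquad(k\ge1).
\end{equation}
Let $V_k:=\sum_{i=1}^N|q_\theta|^{N+1-i}|z_k^{(i)}|$. From (\ref{zrec}), the relation $\theta\kappa|q_\theta|=1-|\lambda_\theta|$, and (\ref{wbound}), for $k\ge1$,
\begin{align*}
V_{k+1}&\le V_k-(1-|\lambda_\theta|)\big(|q_\theta|^N|z_k^{(1)}|-|w_k|\big)\\
&\le V_k-(1-|\lambda_\theta|)\min\{|q_\theta|^N|z_k^{(1)}|,\ \epsilon_ND_k\}+C_1\epsilon_Ne_k.
\end{align*}
Summing this, and using (\ref{mrec}) with $d(z)\le\|z\|$, we find a constant $C_\theta$ such that
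\begin{equation}\label{stable}
\sup_k\|(z_k,m_k)\|\le C_\theta\|(z_0,m_0)\|,\qquad\text{and}\qquad\min\{|z_k^{(1)}|,D_k\}\to0.
\end{equation}

Suppose that $|z_k^{(1)}|$ stays away from $0$ along a subsequence. Along it, $D_k\to0$, so $\bar d_k\to0$ and eventually $\xi_k\ne0$. By Lemma \ref{lem:read}, $\tau_{k-1}\to\theta$, and eventually $|\xi_{k-1}|=|\xi_k|$. Since the iterates are bounded, these $\tau_{k-1}$ lie in a finite union of the compact sets $\Sigma_l$. Thus $\theta\in\Sigma$.

Hence, if $\theta\notin\Sigma$, then $z_k^{(1)}\to0$. It follows in turn from (\ref{wbound}), (\ref{zrec}) and (\ref{mrec}) that $w_k$, $z_k$ and $m_k$ tend to $0$. Given $\varepsilon>0$, every point therefore has a neighborhood that some power of $T_\theta$ maps into the ball of radius $\varepsilon$. By (\ref{stable}), all higher powers map it into the ball of radius $C_\theta\varepsilon$. Compactness now gives $\theta\in\Theta_u(S)$. Parameters $\theta<2$ are covered by Lemma \ref{lem:initial}.
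\end{proof}

\begin{theorem}\label{thm:uniform}
A set $E\subseteq(0,\infty)$ equals $\Theta_u(A,B)$ for a Lipschitz pair on some $\Re^n$ if and only if it is a $G_\delta$ set and satisfies (\ref{cond}). The pair can be chosen with $A$ Lipschitz continuous, $B$ linear, and $\Theta(A,B)=\Theta_u(A,B)$.
\end{theorem}
\begin{proof}
Condition (\ref{cond}) is necessary by Lemmas \ref{lem:initial} and \ref{lem:bounded}. Translate so that $x^\ast=0$, and let $U_p$ be the closed ball of radius $p\in\{1,2,\dots\}$ about $0$. We claim that
\[
\Theta_u(A,B)=\bigcap_{p\ge1}\bigcup_{k\ge1}\Big\{\theta>0\ ;\ \max_{x\in U_p}\|T_\theta^k(x)\|<1/p\Big\}.
\]
The right-hand side is a $G_\delta$ set, and it clearly contains the left-hand side. Let $\theta$ belong to the right-hand side, with $k(p)$ the index for $p$. As $T_\theta^{k(p)}(U_p)\subseteq U_p$, the sets $T_\theta^k(U_p)$, $k\ge0$, all lie in $U_{p'}$ for every large $p'$. Hence $\|T_\theta^k(x)\|<1/p'$ for all $x\in U_p$ and $k\ge k(p')$. This proves the claim.

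For sufficiency, define $\theta_1$, $\theta_2$ and $\Sigma$ as in the proof of Theorem \ref{thm:main}. Now $\Sigma$ is a countable union of compact sets. Take the product of the maps in Lemmas \ref{lem:tune} and \ref{lem:end}, and apply Lemma \ref{lem:adm}.
\end{proof}

\begin{remark}
In Theorems \ref{thm:main} and \ref{thm:uniform}, the dimension $n$ depends only on $\beta$, $\theta_1$ and $\theta_2$, and not otherwise on $E$.
\end{remark}

\section{A Study in the Plane}\label{sec:plane}

On a short interval of parameters, every $G_\delta$ set already occurs for $n=2$, with smooth operators. By Proposition \ref{prop:1D} the dimension cannot be lowered, and by Theorem \ref{thm:uniform} no other sets can occur for $\Theta_u$.

\begin{theorem}\label{thm:plane}
Every $\theta_0>2+\beta$ is interior to a compact interval $\mathcal I$ with the following property. For every $G_\delta$ set $E\subseteq\mathcal I$, there are $C^\infty$, Lipschitz continuous, $\beta$-strongly monotone operators $A,B$ on $\Re^2$ such that
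\[
\Theta(A,B)\cap\mathcal I=\Theta_u(A,B)\cap\mathcal I=E,
\]
and such that (\ref{PR}) has a nonconstant periodic sequence for each $\theta\in\mathcal I\setminus E$. If $\theta_0>2+\beta+\min\{\beta,1/\beta\}$, then $A$ and $B$ can be taken to be gradients of $\beta$-strongly convex functions.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:root}, we can choose $b$ and a root of unity $\zeta$, of order $N\ge2$, with $(1-\zeta)/\theta_0\in D_b$. In the gradient case we take $\zeta=-1$ and $b$ real. For a function $G$ as in Proposition \ref{prop:G}, let
\[
\Phi(x):=\tfrac12|x|^2-\epsilon G(x),\qquad S:=\frac{1-\zeta}{\theta_0}\nabla\Phi.
\]
Fix $\epsilon\in(0,1)$ so small that $S$ is admissible and $\nabla^2\Phi\succeq\frac12I$. This choice depends on $G$ only through the bound $C_N$. Let $\mathcal I:=[\theta_0/(1+\epsilon),\theta_0/(1-\epsilon)]$. The function $\mu(\theta):=(1-\theta_0/\theta)/\epsilon$ is a homeomorphism of $\mathcal I$ onto $[-1,1]$. Given $E$, take the function $G$ for $\Lambda:=\mu(\mathcal I\setminus E)$.

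For $\theta\in\mathcal I$, put $t:=\theta/\theta_0$ and
\[
V(x):=\tfrac12|x|^2-t\Phi(x)=t\epsilon\left(G(x)-\tfrac12\mu(\theta)|x|^2\right).
\]
Then $V(0)=0$, $V(x)\ge t\epsilon|x|^2/2$, $V(\zeta x)=V(x)$ and $\nabla^2V\preceq(1-t/2)I$. Moreover, $V$ has a nonzero critical point if and only if $\theta\notin E$. We have
\[
T_\theta(x)=\zeta\tilde x,\qquad\text{where }\tilde x:=x-(1-\bar\zeta)\nabla V(x).
\]
A nonzero critical point $x$ thus gives the periodic sequence $x_k=\zeta^kx$.

Since $\re(1-\bar\zeta)=\frac12|1-\zeta|^2$, we have $\langle\nabla V(x),\tilde x-x\rangle=-\frac12|\tilde x-x|^2$. The bound on $\nabla^2V$ then gives
\[
V(T_\theta(x))=V(\tilde x)\le V(x)-\frac t4|1-\zeta|^2|\nabla V(x)|^2.
\]
If $\theta\in E$, this decrease is bounded away from zero on each compact set $\{\varepsilon\le V\le R\}$ with $\varepsilon>0$. Hence $\theta\in\Theta_u(S)$.

The operator $A=J^{-1}-I$ of Lemma \ref{lem:adm} is $C^\infty$ by the inverse function theorem. When $\zeta=-1$ and $b$ is real, the Jacobian of $J$ is symmetric, and therefore so is that of $A$. Thus $A$ and $B=bI$ are gradients.
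\end{proof}

For example, there are two $C^\infty$ strongly convex functions on $\Re^2$ and an interval of parameters on which the method converges from every initial iterate when $\theta$ is irrational, and has a cycle of length two when $\theta$ is rational.

\section{Conclusion}

A fixed problem (\ref{MIP}) need not have a threshold for the relaxation parameter of (\ref{PR}). For Lipschitz pairs, the parameters that give convergence from every initial iterate form a bounded coanalytic set containing some interval $(0,2+\beta+\delta)$, and every such set occurs. For uniform convergence, exactly the $G_\delta$ sets among these occur. When the dimension is fixed, or when both operators are subdifferentials, we have only the local description in Theorem \ref{thm:plane}. The global description in those two cases remains open.

\appendix
\section{Appendix}

\begin{proposition}\label{prop:G}
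For each integer $N\ge2$ there is a constant $C_N$ with the following property. Let $\Lambda=\bigcup_{l\ge1}\Lambda_l$ with each $\Lambda_l\subseteq[-1,1]$ compact. Then there is a $C^\infty$ function $G:\C\to\Re$, invariant under rotation by $2\pi/N$, with $G(0)=0$, $G(x)\ge|x|^2$ and $\|\nabla^2G\|\le C_N$, such that for $\mu\in[-1,1]$ the equation $\nabla G(x)=\mu x$ has a nonzero solution if and only if $\mu\in\Lambda$.
\end{proposition}
\begin{proof}
The function $M(r):=6+\frac12\sin32r+8\cos32r$ takes every value of $[-1,1]$ on each interval $[l,l+1]$. So the closed set $K:=\bigcup_{l\ge1}\{r\in[l,l+1]\ ;\ M(r)\in\Lambda_l\}$ satisfies $M(K)=\Lambda$. By summing suitably scaled bump functions, choose a $C^\infty$ function $d:\Re\to[0,1]$ with zero set $K$ and $|d'|,|d''|\le1$. Fix a $C^\infty$ function $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[0,\infty)$.

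For $x=e^{r+\mathrm{i}\varphi}$, let $y:=\sin N\varphi$, $v:=y^3+d(r)(y-y^3)\in[-1,1]$, and
\[
G(x):=e^{2r}P(r,\varphi),\qquad P:=3+\chi(r)\left(v+\tfrac14(1-v^2)\sin32r\right).
\]
The bracket is increasing in $v$ and equals $\pm1$ at $v=\pm1$, so $2\le P\le4$. Also, $G(x)=3|x|^2$ near $0$. The derivatives of $P$ up to order two are bounded in terms of $N$ alone, and hence so is $\nabla^2G$.

For $x\ne0$, the equation $\nabla G(x)=\mu x$ means that $P_\varphi=0$ and $2P+P_r=\mu$. Now
\[
P_\varphi=\chi(r)\left(1-\tfrac12v\sin32r\right)\left(3y^2(1-d(r))+d(r)\right)N\cos N\varphi,
\]
which vanishes in exactly three cases. If $\chi(r)=0$, then $2P+P_r=6$. If $y=\pm1$, then $2P+P_r=6\pm(2\chi+\chi')\ge3$. If $y=0$ and $r\in K$, then $2P+P_r=M(r)$. The values in $[-1,1]$ are therefore those of $M(K)=\Lambda$.
\end{proof}

The last result is a version of the classical two-cycle criterion for maps of an interval \cite{Coppel}. We include its short proof for completeness.

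\begin{proposition}\label{prop:1D}
For a Lipschitz pair on $\Re$, the set $\Theta(A,B)$ is an interval.
\end{proposition}
\begin{proof}
Translate so that $x^\ast=0$. By the proof of Lemma \ref{lem:initial}, $xS(x)>0$ for $x\ne0$. Call $x<0<y$ a \emph{swap} for $\theta$ if $T_\theta(x)\ge y$ and $T_\theta(y)\le x$. A swap for $\theta$ is a swap for every larger parameter. It therefore suffices to show that $\theta\in\Theta(A,B)$ if and only if there is no swap. Write $T:=T_\theta$.

Given a swap, there is $y_1\in(0,y]$ with $T(y_1)=x$, so $T^2(y_1)\ge y_1$. Then either $T^2$ has a positive fixed point, or $T^2(w)>w$ for all $w>0$. In both cases some sequence does not tend to $0$.

Suppose there is no swap. A sequence of iterates that reaches $0$, or eventually has one sign, is eventually monotone and bounded, and so tends to $0$. For any other sequence, let $w_1,w_2,\dots$ be the last terms of its successive runs of constant sign. Absolute values decrease within a run, so $|w_{i+1}|\le|T(w_i)|$. As there is no swap, it follows that $|w_{i+2}|\le|T(w_{i+1})|<|w_i|$. Hence the negative $w_i$ tend to some $x\le0$ and the positive ones to some $y\ge0$, with $T(x)=y$ and $T(y)=x$. Again because there is no swap, $x=y=0$. Thus the whole sequence tends to $0$.
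\end{proof}

\end{document}
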